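\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Top}{\operatorname{top}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\title{Best-Policy Identification with Access to Offline Data:\\
All-Policy Realizability and Coverage of One Policy Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In bandits, offline samples shorten learning by standing in for online samples. We ask what offline data is worth in reinforcement learning with a large state space, when the learner knows only a class $\F$ that contains the action-value function of every policy. Under this assumption, online learning alone needs a number of episodes exponential in the horizon $H$, and offline learning alone has no sample bound independent of the number of states. We prove that the two together are sample efficient. If the offline distribution covers a single policy with concentrability $C$, then $C\cdot\poly(H,1/\epsilon,\log|\F|)$ offline records and online episodes suffice to come within $\epsilon$ of that policy. We need no Bellman completeness, density-ratio model, resets, or further condition on the dynamics. The offline data need not contain rewards or come from the current environment. A lower bound shows that the linear dependence on $C$ is optimal for each of the two resources.
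\end{abstract}

\section{Introduction}

Interaction with an environment is often costly, while logs of past behavior are plentiful but of uncertain quality. The offline-online (o-o) paradigm gives a learner both. The hope is that each source repairs the weakness of the other: the logs spare the learner from blind exploration, and interaction protects it from logs that are stale or misleading.

Agrawal, Juneja, Shanmugam and Suggala \cite{AJSS} put forward this hope for bandits and reinforcement learning (RL), and analyzed best-arm identification with logs drawn from the same bandit instance. In their lower bound, the offline and online pulls of an arm enter only through their sum. The two sources are therefore substitutes, and enough of either one solves the problem.

The stakes are higher in RL with a large state space, where each source can fail by itself. The classical assumption behind approximate policy iteration and natural policy gradient is \emph{all-policy realizability}: a known class $\F$ approximates the action-value function of every policy. These methods succeed if the learner can \emph{reset} the environment to states drawn from a distribution $\mu$ that covers a good policy \cite{KL,PSDP,AKLM}. Without resets, both of the usual alternatives break down. Online episodes alone must be exponential in number. Offline transitions drawn from $\mu$ must grow in number with the state space, as Foster, Krishnamurthy, Simchi-Levi and Xu \cite{FKSX} proved. We ask whether the learner can succeed with both: samples from $\mu$, which it cannot return to, and ordinary episodes from the initial state.

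\medskip
\noindent{\bf Contributions:} We show that it can. Let $C$ be the concentrability of any one policy with respect to $\mu$. Our algorithm comes within $\epsilon$ of that policy, with probability $1-\delta$, from
\[
O\!\left(\frac{CH}{\epsilon}\log^3\frac{2|\F|}{\delta}\right)\text{ offline records}
\qquad\text{and}\qquad
O\!\left(\frac{CH^5}{\epsilon^4}\log^3\frac{2|\F|}{\delta}\right)\text{ online episodes}
\]
(Theorem~\ref{thm:main} and Corollary~\ref{cor:cover}). The class $\F$ is arbitrary, and the bounds do not involve the numbers of states or actions. To our knowledge, this is the first polynomial guarantee under these assumptions.

The algorithm reads only the states and actions in the logs. It never uses a logged reward or treats a logged transition as evidence about the dynamics. Its guarantee therefore holds for data from an outdated system or an inaccurate simulator, and it degrades only with the probability mass that such data fails to cover.

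We also prove a lower bound on a single family of instances (Theorem~\ref{thm:lb}). There, order $C$ online episodes are necessary however large the offline data set is. Order $C$ offline records are necessary too, unless the number of episodes is exponential in $H$. Thus the two sources are complements in RL, and our dependence on $C$ is optimal for each. Finally, the assumption cannot be weakened to realizability of the optimal value function alone, even when $C=1$ (Proposition~\ref{prop:qstar}).

The main difficulty is that an episode can follow only one candidate in $\F$, while there may be exponentially many candidates to test. We let the learner act only on value claims that many candidates share. This makes testing efficient but unsound, since a correct candidate may stand alone. Two observations restore soundness. First, at any state-action pair, few candidates ever stand alone. Hence only a minority stand alone on a noticeable part of the offline data, and we can afford to test that minority again. Second, all-policy realizability supplies a candidate whose claims remain true even when the learner ignores it wherever it stands alone. This candidate depends on the whole run of the algorithm, and we construct it afterwards as a fixed point.

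\medskip
\noindent{\bf Related work:} We review the results closest to ours.

\smallskip
\noindent\textit{Purely-online learning.} Tree-shaped instances show that realizability does not by itself permit efficient exploration \cite{KMN,DKWY}. Positive results add a condition on the dynamics. Examples are low Bellman rank \cite{OLIVE}, and coverability together with Bellman completeness \cite{XFBJK} or with resets to visited states \cite{MFR}. Coverability asks that one distribution cover \emph{all} policies, and it is exponentially large in the instances of Theorem~\ref{thm:lb}. For \emph{linear} classes, all-policy realizability suffices online, as shown by Weisz, Gy\"orgy and Szepesv\'ari \cite{WGS}; see also \cite{Mh}. For policy classes with $\mu$-resets, see Li \cite{Li}.

\smallskip
\noindent\textit{Purely-offline learning.} Coverage of one policy is enough under Bellman completeness \cite{XCJMA}, or when suitable density ratios are realizable \cite{ZHHJL}. All-policy realizability is not enough, even if all policies are covered \cite{FKSX}. Further barriers appear in \cite{JRSW,LSW}. Tkachuk, Weisz and Szepesv\'ari \cite{TWS} give a positive result for linear classes, using complete trajectories that cover all policies.

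\smallskip
\noindent\textit{Offline+online learning.} Best-arm identification is treated in \cite{AJSS} and, with biased logs, in \cite{YTC}. Tabular and linear MDPs are treated in \cite{XJWXB,WP,LZLCC,TFW}. For general classes, Song et al.\ \cite{HyQ} assume Bellman completeness and low bilinear rank. Zhou et al.\ \cite{HNPG} need a completeness condition or an exploratory reset distribution. Amortila et al.\ \cite{AFJSX} use coverability and realizable density ratios. Song, Bagnell and Singh \cite{SBS} learn from logged states alone, assuming a completeness condition and that the states were generated by a policy in the same environment.

\smallskip
\noindent\textit{Techniques.} We borrow several ideas. Passing over states with a default action comes from \cite{WGS}, and elimination by average Bellman error from \cite{OLIVE}. Acting when a small fraction of the candidates agree is familiar from apple tasting \cite{HLL}. Confining errors to a set of small mass under unlabeled data is in the spirit of \cite{GKKM}. Our lower bound attaches the planted-subset device of \cite{FKSX} to a tree.

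\section{Problem setting and lower bound}\label{sec:setting}

\noindent{\bf MDP setup:} The environment is an episodic Markov decision process (MDP) with disjoint finite state layers $\mathcal S_1,\dots,\mathcal S_H$ and a finite action set $\mathcal A$ of size $A$. An episode starts from a random state $s_1$. At layer $h$, the learner plays $a_h$ and observes a reward $r_h\ge0$ and a state $s_{h+1}$. The state $s_{H+1}$ is terminal. The rewards collected from any state onwards sum to at most $1$. The initial distribution and the laws of the rewards and transitions are unknown, and there are no resets.

Write $\Z_h=\mathcal S_h\times\mathcal A$ and $\Z=\bigcup_h\Z_h$, and call the elements of $\Z$ \emph{pairs}. A policy $\pi$ may be randomized and may depend on the history. Its expected total reward is $J(\pi)$, and $d^\pi_h$ is the law of $(s_h,a_h)$ under it. For a deterministic Markov policy, $Q^\pi_h$ denotes its action-value function on $\Z_h$.

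\medskip
\noindent{\bf Function class:} The learner knows a finite class $\F=\F_1\times\dots\times\F_H$, where $\F_h$ consists of functions $\Z_h\to[0,1]$. We regard $f=(f_1,\dots,f_H)$ as a function on $\Z$.

\begin{assumption}[All-policy realizability with error $\zeta$]\label{ass:real}
For every deterministic Markov policy $\pi$ and every $h$, some $g\in\F_h$ satisfies $\|g-Q^\pi_h\|_\infty\le\zeta$.
\end{assumption}

A class that is not a product can be replaced by the product of its layers, which multiplies $\log|\F|$ by at most $H$. An infinite class can be replaced by a sup-norm cover, whose radius adds to $\zeta$.

\medskip
\noindent{\bf Offline data and objective:} The learner holds $\tau_1$ i.i.d.\ \emph{records}, independent of the randomness in its online episodes. A record is a tuple $(z_1,\dots,z_H)$ with $z_h\in\Z_h$. Its law is unknown and arbitrary, and $\mu_h$ denotes the law of $z_h$. A record may be a trajectory of an unknown policy, in this or another MDP, but it need not be a trajectory. The \emph{concentrability} of a policy is
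\[
C^\pi=\max_h\max_{z\in\Z_h}\frac{d^\pi_h(z)}{\mu_h(z)},\qquad\text{with }0/0=0 .
\]
After $\tau$ online episodes, the learner outputs a policy $\hat\pi$. It should be nearly as good as every policy with moderate $C^\pi$.

\subsection{Lower bound}

For the lower bound we give the learner more. A record is \emph{labeled} if each of its pairs comes with a reward and a next state, drawn independently from the true MDP. This is the usual transition model of offline RL.

\begin{theorem}\label{thm:lb}
Fix integers $A\ge2$, $H\ge3$, $10\le K\le A^{H-2}$ and $\tau_1,\tau\ge0$, and let $0<\epsilon\le1/24$. There are a class $\F$ with $\log|\F|\le H^2\log A$ and a family of MDPs with offline laws that have the following properties. In each instance, Assumption~\ref{ass:real} holds with $\zeta=0$, and some optimal policy has concentrability at most $2K$. If a learner uses $\tau_1$ labeled records and $\tau$ episodes, and returns an $\epsilon$-optimal policy with probability at least $1/2$ on every instance, then:
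\begin{enumerate}
\item[(a)] $\tau\ge K/(216\,\epsilon^2)$;
\item[(b)] if $\tau_1\le K/10$, then $\tau\ge A^{H-2}/(216\,\epsilon^2)$.
\end{enumerate}
\end{theorem}

As in \cite{FKSX}, the number of states grows with the budgets, while $\log|\F|$ and the concentrability do not. The proof is in Appendix~\ref{app:lb}.

\subsection{Properties of the lower bound}

\textit{Intuitive picture:} The instance is a tree whose $A^{H-2}$ leaves act as the arms of a bandit. The offline data points to $K$ leaves, one of which is the best. Its labels are correct, but they say nothing about which one. With few records, the learner does not see the right leaf at all and must search the whole tree. With many records, it still has to solve a $K$-armed best-arm identification problem online. The data thus narrows the search without supplying a single useful pull, in contrast with its role in \cite{AJSS}.

It is natural to hope that realizability of the optimal action-value function $Q^*$ would be enough. It is not, even with logs from an optimal policy.

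\begin{proposition}\label{prop:qstar}
Fix an even $H\ge2$ and budgets $\tau_1,\tau$. There are a class of $2^{H/2}$ functions and a family of two-action MDPs, each with optimal value $1$ and with $Q^*$ in the class, such that the following holds. The records are complete trajectories, with rewards, of an optimal policy. Yet every learner has $\E[J(\hat\pi)]\le(\tau+3)2^{-H/2}$ on some instance.
\end{proposition}

\section{The algorithm}\label{sec:alg}

The algorithm takes an accuracy $\epsilon$, a confidence level $\delta$ and a mass level $\beta$, all in $(0,1)$. It sets
\begin{equation}\label{eq:param}
\begin{gathered}
\alpha=\frac{\epsilon}{12H},\qquad R=\lfloor\log_2|\F|\rfloor+1,\qquad \ell=\log\frac{5R|\F|}{\delta},\qquad \gamma=\frac{\beta}{R},\\
q=\frac{\alpha\gamma}{4H},\qquad N=\left\lceil\frac{2\ell}{q\alpha^2}\right\rceil,\qquad n=\left\lceil\frac{8\ell}{\gamma}\right\rceil,
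\end{gathered}
\end{equation}
and fixes an arbitrary \emph{default action} $a_0$.

The algorithm works in epochs. Epoch $e$ begins with a set $G_e\subseteq\F$ of candidates, where $G_1=\F$. It holds a \emph{trial} of $N$ online episodes, and then an \emph{appeal}, in which $n$ offline records determine $G_{e+1}$. We describe one epoch and omit the index $e$ where possible.

\medskip
\noindent{\bf The committee:} Let $k=\lceil q|G_e|\rceil$. The committee initially consists of $G_e$ and $k$ dummy copies of the zero function. Members of $G_e$ may be removed during the trial, and the dummies always stay. At the start of episode $t$, let $\Top_t(z)$ be the $k$ current members with the largest values at the pair $z$, and define
\[
\theta_t(z)=\min_{f\in\Top_t(z)}f(z),\qquad U_t(s)=\max_a\theta_t(s,a),\qquad U_t(s_{H+1})=0 .
\]
All ties are broken in a fixed order. Thus $\theta_t(z)$ is the $k$-th largest value claimed at $z$. It lies in $[0,1]$ and is non-increasing in $t$.

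\medskip
\noindent{\bf Sampling rule:} The committee defines a policy $\pi_t$, which keeps one member, the \emph{sponsor}, in memory. At a \emph{handover} in state $s$, the policy plays an action $a$ maximizing $\theta_t(s,a)$ and draws a new sponsor uniformly from $\Top_t(s,a)$. There is always a handover at $s_1$. At a later state $s$, with current sponsor $f$, there is a handover if
\begin{equation}\label{eq:handover}
f(s,a_0)\le U_t(s)+3\alpha .
\end{equation}
Otherwise the policy plays $a_0$ and keeps its sponsor.

In episode $t$, the learner draws a layer $h$ uniformly from $\{1,\dots,H\}$ and follows $\pi_t$ through layer $h$. It then plays $a_0$ until the episode ends. The episode is a \emph{test} if a handover took place at layer $h$.

\medskip
\noindent{\bf Elimination rule:} A test examines all $k$ possible sponsors at once. For each $f\in\Top_t(s_h,a_h)$, let $\sigma$ be the first layer after $h$ at which \eqref{eq:handover} holds for $f$, with $\sigma=H+1$ if there is none. The \emph{residual} of $f$ is
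\begin{equation}\label{eq:residual}
D_t(f)=f(s_h,a_h)-\sum_{j=h}^{\sigma-1}r_j-U_t(s_\sigma).
\end{equation}
Each member has a score, which is zero at the start of the epoch. The test adds $D_t(f)-6\alpha$ to the score of each examined $f$. A member is removed as soon as its score exceeds $\ell/\alpha$.

\medskip
\noindent{\bf Appeal rule:} For $f\in G_e$, let $t(f)\le N$ be the last episode at whose start $f$ was a member. The set on which $f$ \emph{stood alone} is
\begin{equation}\label{eq:alone}
X(f)=\{z\in\Z:\ f(z)>\theta_{t(f)}(z)+\alpha\}.
\end{equation}
A record \emph{meets} a set if one of its pairs lies in it. After the trial, the learner takes $n$ unused records. It puts $f$ in $G_{e+1}$ if at least $\gamma n/2$ of them meet $X(f)$, whether or not $f$ was removed in the trial. This is the only use of the offline data.

\medskip
\noindent{\bf Stopping and recommendation rule:} The \emph{finalist} $\bar\pi_e$ of the epoch draws $t$ uniformly from $\{1,\dots,N\}$ and runs $\pi_t$. The algorithm stops when no candidates remain, and recommends the empirically best finalist.

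\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
{\bf Algorithm 1: Trial and Appeal}

\smallskip
Set $G_1=\F$ and $e=1$. While $G_e\ne\emptyset$:
\begin{enumerate}
\item Form the committee from $G_e$, with all scores zero.
\item For $t=1,\dots,N$, play one episode by the sampling rule. If it is a test, apply the elimination rule.
\item Run $\bar\pi_e$ for $N$ further episodes, and let $\hat J_e$ be its average total reward.
\item Form $G_{e+1}$ by the appeal rule, and increase $e$ by one.
\end{enumerate}
Output the finalist $\hat\pi=\bar\pi_e$ with the largest $\hat J_e$.
\end{minipage}}
\end{center}

\subsection{Theoretical guarantees}

Our main theorem assumes nothing about the law of the records. It says that the output competes with every policy, apart from that policy's visits to a set that is rare in the offline data.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:real} holds with $\zeta\le\epsilon/(12H)$. Algorithm 1 uses at most
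\[
Rn=O\!\left(\frac{1}{\beta}\log^3\frac{2|\F|}{\delta}\right)\text{ records}
\qquad\text{and}\qquad
2RN=O\!\left(\frac{H^4}{\beta\epsilon^3}\log^3\frac{2|\F|}{\delta}\right)\text{ episodes}.
\]
With probability at least $1-\delta$, there is a set $B\subseteq\Z$ with $\mu_h(B\cap\Z_h)\le\beta$ for all $h$, such that
\[
J(\hat\pi)\ \ge\ J(\pi)-\PP_\pi\big((s_h,a_h)\in B\text{ for some }h\big)-\epsilon
\qquad\text{for every policy }\pi .
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. For any $C\ge1$, the probability in the last display is at most $\sum_h d^\pi_h(B\cap\Z_h)\le CH\beta+\sum_{h,z}(d^\pi_h(z)-C\mu_h(z))_+$. This gives the bound stated in the introduction, after rescaling $\epsilon$.

\begin{corollary}\label{cor:cover}
Let $C\ge1$ and $\beta=\epsilon/(CH)$. Under the assumption of Theorem~\ref{thm:main}, with probability at least $1-\delta$, every policy $\pi$ satisfies
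\[
J(\hat\pi)\ \ge\ J(\pi)-2\epsilon-\sum_{h=1}^H\sum_{z\in\Z_h}\big(d^\pi_h(z)-C\mu_h(z)\big)_+ .
\]
In particular, $J(\hat\pi)\ge J(\pi)-2\epsilon$ whenever $C^\pi\le C$.
\end{corollary}

\noindent{\bf Discussion.} The proof does not show that $Q^*$ survives, and in general it does not. For a set $B$ of pairs, consider the MDP in which the pairs of $B$ are forbidden, except that the default action is always allowed. Its optimal action-value function $Q^B$ belongs to a deterministic Markov policy, so some candidate approximates it. We choose $B$ and a candidate $f\approx Q^B$ together, so that $B$ contains every set of small offline mass on which $f$ stands alone. In each epoch, this $f$ either wins its appeal or passes all of its tests. It cannot keep winning appeals, because each appeal discards at least half of the candidates.

The comparator in Corollary~\ref{cor:cover} need not be optimal or belong to any known class. The tolerated misspecification $\epsilon/(12H)$ depends on neither $C$ nor $|\F|$. If the offline law is a mixture in which only a fraction $\eta$ is relevant, and the rest is arbitrary, then $C$ grows by a factor of at most $1/\eta$. If the logs contain states without actions, the learner can attach uniformly random actions, at the price of a factor $A$ in $C$.

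\medskip
\noindent{\bf Gain achieved through offline data.} Take $A=2$, $K=10$ and $\epsilon=1/24$ in Theorem~\ref{thm:lb}. A purely-online learner needs $\Omega(2^H)$ episodes. A purely-offline learner fails at any given sample size once the state space is large enough. Algorithm 1 succeeds with $\poly(H)$ records and $\poly(H)$ episodes. For general $K$, Theorem~\ref{thm:lb} and Corollary~\ref{cor:cover} together place both thresholds at $C$, up to factors polynomial in $H$, $1/\epsilon$ and $\log|\F|$.

\subsection{Computational complexity}

The thresholds $\theta_t$ are needed only at visited states and at logged pairs. They can be recomputed from the removal times $t(f)$, which also describe the output policy. The running time is therefore polynomial in $|\F|$, $A$, $H$ and the two sample sizes, and the states are never enumerated. The class $\F$ is enumerated, so our result concerns sample efficiency only.

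\section{Discussions}

Under all-policy realizability, passive samples from a distribution that covers one good policy can replace resets to that distribution. Offline data and online interaction then solve, with polynomially many samples, problems that neither solves alone.

Several questions remain open. We have not determined the optimal powers of $H$, $1/\epsilon$ and $\log|\F|$; in particular, our upper bound on episodes scales as $\epsilon^{-4}$ and our lower bound as $\epsilon^{-2}$. We do not know whether an optimization oracle for $\F$ can replace enumeration. Finally, part (a) of Theorem~\ref{thm:lb} is proved for labeled transitions, and we make no such claim for complete trajectories from the true environment.

\appendix

\section{Supporting results and proofs for Section~\ref{sec:setting}}\label{app:lb}

\subsection{Proof of Theorem~\ref{thm:lb}}

Put $L=A^{H-2}$ and $\Delta=3\epsilon\le1/8$, and let $M$ be a large integer.

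\medskip
\noindent{\bf The MDPs.} For $h\le H-2$, the state is the string of actions played so far. The first $H-2$ actions thus select a \emph{leaf} $j\in\mathcal A^{H-2}$. An instance has a special leaf $u$. Set $v_u=1/2+\Delta$, and $v_j=1/2$ for $j\ne u$. Each leaf also has a set $I_j\subset\{1,\dots,2M\}$ of size $M$.

Layer $H-1$ consists of the states $(j,x)$ with $1\le x\le2M$. Selecting leaf $j$ leads to $(j,x)$ with $x$ uniform on $I_j$. Layer $H$ consists of the states $\mathsf{good}$, $\mathsf{bad}$ and $\mathsf{hid}_j$, one for each leaf $j$. Under every action, the transition probabilities from $(j,x)$ are
\[
\begin{array}{c|ccc}
 & \mathsf{good}&\mathsf{bad}&\mathsf{hid}_j\\ \hline
x\in I_j & v_j&1-v_j&0\\
x\notin I_j& 3/4-v_j& v_j-1/4&1/2
\end{array}
\]
Rewards are paid only at layer $H$. They equal $1$ at $\mathsf{good}$, $0$ at $\mathsf{bad}$, and $4v_j-3/2\in[0,1]$ at $\mathsf{hid}_j$.

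Every state $(j,x)$ has value $v_j$, because $3/4-v_j+(4v_j-3/2)/2=v_j$. So on the last two layers, $Q^\pi_h$ is determined by $u$. On an earlier layer, $Q^\pi_h$ is either the constant $1/2$, or $1/2$ plus $\Delta$ times the indicator of the pair on the path to $u$. Hence at most $L+1\le A^H$ functions per layer realize all deterministic policies in all instances. This gives $\log|\F|\le H^2\log A$.

\medskip
\noindent{\bf The offline laws.} An instance also has a list $\mathcal L$ of $K$ distinct leaves, one of which is $u$. To generate a record, draw $j$ uniformly from $\mathcal L$. On the first $H-2$ layers, take the pairs on the path to $j$. On layer $H-1$, take $((j,x),a_0)$ with $x$ uniform on $\{1,\dots,2M\}$, where $a_0$ is a fixed action. On layer $H$, take $(\mathsf{good},a_0)$ or $(\mathsf{bad},a_0)$ with equal probability.

The policy that selects $u$ and then plays $a_0$ is optimal. Its density ratios on these three groups of layers are at most $K$, $2K$ and $2$, respectively.

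\medskip
\noindent{\bf An idealized experiment.} Draw $\mathcal L$ uniformly, $u$ uniformly from $\mathcal L$, and the sets $I_j$ independently and uniformly. The learner sees at most $m=2\tau_1+\tau$ states of layer $H-1$. Condition on the earlier ones and on whether each lies in its set $I_j$. A new index $x$ repeats an earlier one with probability at most $m/M$, and is otherwise uniform among the unused indices. If it was drawn from all of $\{1,\dots,2M\}$ and is unused, it lies in $I_j$ with probability $1/2+O(m/M)$.

The joint law of $u$ and the observations is therefore within $O(m^2/M)$, in total variation, of its law in the following idealized experiment. All indices $x$ are independent and uniform. An online episode that selects leaf $j$ ends in $\mathsf{good}$ with probability $v_j$, and in $\mathsf{bad}$ otherwise. An offline transition from $(j,x)$ follows the average of the two rows of the table, which is
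\[
(3/8,\ 3/8,\ 1/4)\qquad\text{whatever the value of }v_j .
\]
In this experiment, the law of the labeled records depends on $\mathcal L$ alone. Choose $M$ so that the total variation distance is at most $1/20$.

Let $\hat u$ be the leaf that $\hat\pi$ is most likely to select. The tree is known and deterministic, so $\hat u$ is a function of $\hat\pi$. An $\epsilon$-optimal policy selects $u$ with probability at least $2/3$. The hypothesis of the theorem thus gives $\PP(\hat u=u)\ge9/20$ in the idealized experiment.

\medskip
\noindent{\bf Part (a).} Let $\PP_0$ be the law obtained by making every online episode end in $\mathsf{good}$ with probability $1/2$. Let $T_u$ be the number of episodes that select $u$. Under $\PP_0$, the leaf $u$ is uniform on $\mathcal L$ given $\mathcal L$ and everything that the learner sees. So $\PP_0(\hat u=u)\le1/K$ and $\E_0[T_u]\le\tau/K$. By the chain rule,
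\[
\operatorname{KL}(\PP_0,\PP)=-\tfrac12\log(1-4\Delta^2)\,\E_0[T_u]\le3\Delta^2\tau/K .
\]
Pinsker's inequality now yields $9/20\le1/K+\Delta\sqrt{3\tau/(2K)}$. Since $K\ge10$, the last term is at least $1/4$. Hence $\tau\ge K/(24\Delta^2)=K/(216\epsilon^2)$.

\medskip
\noindent{\bf Part (b).} We may generate $(u,\mathcal L)$ as follows. Draw a uniform leaf $u$ and an independent uniform list $\mathcal L'$. If $u\in\mathcal L'$, put $\mathcal L=\mathcal L'$. Otherwise obtain $\mathcal L$ by replacing a uniformly chosen entry of $\mathcal L'$ with $u$.

Generating the records from $\mathcal L'$ in place of $\mathcal L$ changes the experiment by at most $\tau_1/K\le1/10$ in total variation, and makes the records independent of $u$. The argument of part (a) then applies with all $L$ leaves in place of the list. It gives
\[
9/20\le1/10+1/L+\Delta\sqrt{3\tau/(2L)} .
\]
Since $L\ge10$, the last term is again at least $1/4$, and $\tau\ge L/(216\epsilon^2)$. \qed

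\subsection{Proof of Proposition~\ref{prop:qstar}}

Let $H=2m$. Each of the first $m$ layers has $M$ \emph{lane} states, and each lane state has one correct action. The initial state is a uniform lane state. At a layer $h<m$, the correct action leads to a uniform lane state of the next layer. At layer $m$, it pays $1$ and leads to states with no further reward.

A wrong action leads, through waiting states, to the root of a binary tree at layer $m+1$. In the tree, the state is the string of actions played since the root. The last action pays $1$ if the $m$ actions played in the tree spell a special string $u$. All other rewards are zero.

On lane and waiting states, $Q^*=1$ for both actions. Elsewhere, $Q^*$ depends only on $u$. So a class of $2^m$ functions contains $Q^*$ in every instance. The records are trajectories of the optimal policy that always plays the correct action.

Draw $u$ and all correct actions independently and uniformly, and regard one run of $\hat\pi$ as episode $\tau+1$. This episode meets a previously seen lane state with probability at most $m(\tau_1+\tau)/M$, which is at most $2^{-m}$ for large $M$. It completes the lane through unseen states with probability at most $2^{-m}$. Until some episode spells $u$, the observations coincide with those in an MDP with no reward in the tree. So the probability that any of the $\tau+1$ episodes spells $u$ is at most $(\tau+1)2^{-m}$. Adding the three bounds proves the claim. \qed

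\section{Supporting results and proofs for Section~\ref{sec:alg}}\label{app:main}

Throughout, Assumption~\ref{ass:real} holds with $\zeta\le\alpha$.

\subsection{The number of epochs}

\begin{lemma}\label{lem:halving}
In each epoch, every pair lies in $X(f)$ for at most $(k-1)/\alpha$ candidates $f\in G_e$. Consequently $|G_{e+1}|\le|G_e|/2$, and there are at most $R$ epochs.
\end{lemma}

\begin{proof}
Fix a pair $z$. For $y\in[0,1]$, let
\[
G(y)=\{f\in G_e:\ \theta_{t(f)}(z)\le y<f(z)\}.
\]
Suppose that $G(y)$ is not empty, and let $t_0$ be the smallest value of $t(f)$ on it. All elements of $G(y)$ are members at the start of episode $t_0$, and their values at $z$ exceed $y\ge\theta_{t_0}(z)$. Since $\theta_{t_0}(z)$ is the $k$-th largest value among the members, $|G(y)|\le k-1$. Integrating over $y$ gives
\[
\sum_{f\in G_e}\big(f(z)-\theta_{t(f)}(z)\big)_+\le k-1 .
\]
The first claim follows from \eqref{eq:alone}.

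A record has $H$ pairs, so it meets $X(f)$ for at most $H(k-1)/\alpha\le Hq|G_e|/\alpha=\gamma|G_e|/4$ candidates. Counting over the $n$ records of the appeal gives $|G_{e+1}|\,\gamma n/2\le n\gamma|G_e|/4$. Finally, $|F|<2^R$ for $F=G_1$, so no candidate remains after $R$ epochs.
\end{proof}

Each epoch uses $n$ records and $2N$ episodes. Substituting \eqref{eq:param} gives the sample sizes in Theorem~\ref{thm:main}.

\subsection{Concentration}

Let $\E_t$ denote expectation given everything before episode $t$ of the current trial. Let $\bar D_t$ be the average of the $k$ residuals if that episode is a test, and $0$ otherwise.

For a candidate $f$ and a pair $z$, let $m_t(f,z)$ be the mean of the right-hand side of \eqref{eq:residual} when the MDP starts from $(s_h,a_h)=z$ and all later actions are $a_0$. This is a deterministic function of $f$, $z$ and $\theta_t$.

\begin{lemma}\label{lem:conc}
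With probability at least $1-\delta$, the following hold in every epoch.
\begin{enumerate}
\item[(a)] If $f\in G_e\setminus G_{e+1}$, then $\mu_h(X(f)\cap\Z_h)\le\gamma$ for all $h$.
\item[(b)] For every $f\in G_e$, all partial sums of $D_t(f)-m_t(f,z_t)-\alpha$ are at most $\ell/\alpha$. Here the sums run over the tests that examine $f$, and $z_t$ is the tested pair.
\item[(c)] $\sum_{t\le N}\E_t[\bar D_t]\le\sum_{t\le N}\bar D_t+N\alpha$.
\item[(d)] $|\hat J_e-J(\bar\pi_e)|\le\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the history before the epoch.

(a) The sets $X(f)$ are determined before the records of this appeal are read. If a record meets $X(f)$ with probability above $\gamma$, the Chernoff bound shows that $f\notin G_{e+1}$ has probability at most $e^{-n\gamma/8}\le e^{-\ell}$.

(b) Condition on everything up to and including the tested pair. Then $D_t(f)$ has mean $m_t(f,z_t)$ and lies in an interval of length $2$. By Hoeffding's lemma, the exponential of $2\alpha$ times the partial sum is a supermartingale. By Ville's inequality, the partial sum ever exceeds $\ell/\alpha$ with probability at most $e^{-2\ell}$.

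(c) We have $\bar D_t\in[-2,1]$. By the Azuma--Hoeffding inequality, the failure probability is at most $e^{-2N\alpha^2/9}$. This is at most $e^{-\ell}$, since $N\alpha^2\ge2\ell/q\ge8\ell$.

(d) By Hoeffding's inequality, the failure probability is at most $2e^{-2N\alpha^2}\le2e^{-\ell}$.

A union bound over candidates and epochs gives a total of at most $R(2|\F|+3)e^{-\ell}\le\delta$.
\end{proof}

\subsection{Each finalist earns what its committee claims}

The next lemma does not use realizability. Write $\bar U_t$ for the mean of $U_t(s_1)$ under the initial distribution.

\begin{lemma}\label{lem:deliver}
On the event of Lemma~\ref{lem:conc}, every epoch satisfies
\[
J(\bar\pi_e)\ \ge\ \frac1N\sum_{t=1}^N\bar U_t-8H\alpha .
\]
\end{lemma}

\begin{proof}
Consider one complete run of $\pi_t$. Let its handovers occur at layers $1=h_1<\dots<h_p$, with sponsors $f^1,\dots,f^p$, and put $h_{p+1}=H+1$. Define
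\[
D^i=f^i(s_{h_i},a_{h_i})-\sum_{j=h_i}^{h_{i+1}-1}r_j-U_t(s_{h_{i+1}}).
\]
By the choice of the action and the sponsor, $f^i(s_{h_i},a_{h_i})\ge U_t(s_{h_i})$. Telescoping gives
\[
\sum_{i=1}^pD^i\ \ge\ U_t(s_1)-\sum_{j=1}^Hr_j .
\]

At a handover with pair $z$, the sponsor is uniform on $\Top_t(z)$, and the policy then plays $a_0$ until \eqref{eq:handover} holds for that sponsor. So the conditional mean of the corresponding $D^i$ is the average of $m_t(f,z)$ over $f\in\Top_t(z)$. This is also the conditional mean of $\bar D_t$ in a test at $z$. The tested layer is uniform, and therefore
\begin{equation}\label{eq:gap}
H\,\E_t[\bar D_t]=\E_{\pi_t}\Big[\sum_{i=1}^pD^i\Big]\ \ge\ \bar U_t-J(\pi_t).
\end{equation}

Next we add up the final scores. The score of a dummy is never positive. The score of a member of $G_e$ is at most $\ell/\alpha$ before its last update, and each update adds at most $1$. Its final score is thus at most $2\ell/\alpha$. A test adds $k(\bar D_t-6\alpha)$ to the sum of all scores. Since $k\ge q|G_e|$, we obtain
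\[
\sum_{t=1}^N\bar D_t\ \le\ 6\alpha N+\frac{2\ell|G_e|}{\alpha k}\ \le\ 6\alpha N+\frac{2\ell}{\alpha q}\ \le\ 7\alpha N .
\]
By Lemma~\ref{lem:conc}(c), $\sum_t\E_t[\bar D_t]\le8\alpha N$. Averaging \eqref{eq:gap} over $t$ completes the proof.
\end{proof}

\subsection{Restricted value functions}

For $B\subseteq\Z$, put $V^B(s_{H+1})=0$ and define, backwards in the layer,
\begin{align*}
Q^B(s,a)&=\E\big[r_h+V^B(s_{h+1})\mid s_h=s,\ a_h=a\big],\\
V^B(s)&=\max\{Q^B(s,a):\ a=a_0\text{ or }(s,a)\notin B\}.
\end{align*}
Then $Q^B$ is the action-value function of the deterministic Markov policy that attains these maxima. Its restriction to $\Z_h$ depends only on the part of $B$ in layers $h+1,\dots,H$.

\begin{lemma}[Fixed point]\label{lem:fixed}
Suppose that a set $B_h(g)\subseteq\Z_h$ is given for every $h$ and every $g\in\F_h$. Then some $f\in\F$ satisfies $\|f-Q^B\|_\infty\le\alpha$ for $B=\bigcup_hB_h(f_h)$.
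\end{lemma}

\begin{proof}
We choose $f_H,\dots,f_1$ in this order. Once $f_{h+1},\dots,f_H$ are chosen, the part of $B$ beyond layer $h$ is fixed, and so is the restriction of $Q^B$ to $\Z_h$. By Assumption~\ref{ass:real}, some $f_h\in\F_h$ is within $\alpha$ of this restriction. The resulting $f$ lies in $\F$ because $\F$ is a product.
\end{proof}

\begin{lemma}\label{lem:honest}
Let $f\in\F$ and $B\subseteq\Z$ satisfy $\|f-Q^B\|_\infty\le\alpha$. Suppose that, for some episode $t$ of some trial,
\begin{equation}\label{eq:contain}
\{z:\ f(z)>\theta_t(z)+\alpha\}\subseteq B .
\end{equation}
Then:
\begin{enumerate}
\item[(i)] $m_t(f,z)\le5\alpha$ for every pair $z$;
\item[(ii)] $J(\pi)\le\bar U_t+2\alpha+\PP_\pi\big((s_h,a_h)\in B\text{ for some }h\big)$ for every policy $\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:contain},
\begin{equation}\label{eq:allowed}
Q^B(s,a)\le f(s,a)+\alpha\le U_t(s)+2\alpha\qquad\text{whenever }(s,a)\notin B .
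\end{equation}

(i) Consider a state $s$. If \eqref{eq:handover} fails at $s$, then $Q^B(s,a_0)>U_t(s)+2\alpha$. By \eqref{eq:allowed}, the default action then attains the maximum, so $V^B(s)=Q^B(s,a_0)$. If \eqref{eq:handover} holds at $s$, then $Q^B(s,a_0)\le U_t(s)+4\alpha$. Together with \eqref{eq:allowed}, this gives $V^B(s)\le U_t(s)+4\alpha$, a bound that also holds at the terminal state.

Now start from $z\in\Z_h$ and play $a_0$ afterwards. The first case applies at every layer strictly between $h$ and $\sigma$, and the last bound applies at layer $\sigma$. By optional stopping,
\[
Q^B(z)=\E\Big[\sum_{j=h}^{\sigma-1}r_j+V^B(s_\sigma)\Big]\le\E\Big[\sum_{j=h}^{\sigma-1}r_j+U_t(s_\sigma)\Big]+4\alpha .
\]
Since $f(z)\le Q^B(z)+\alpha$, claim (i) follows.

(ii) Run $\pi$, and let $\chi_h$ be the indicator that none of the first $h$ pairs lies in $B$. We have $V^B\ge0$, and $V^B(s)\ge Q^B(s,a)$ for $(s,a)\notin B$. Hence
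\begin{align*}
\E_\pi[\chi_hQ^B(s_h,a_h)]&=\E_\pi\big[\chi_h\big(r_h+V^B(s_{h+1})\big)\big]\\
&\ge\E_\pi[\chi_hr_h]+\E_\pi[\chi_{h+1}Q^B(s_{h+1},a_{h+1})],
\end{align*}
where the last term is absent for $h=H$. Summing over $h$ and using \eqref{eq:allowed},
\[
\E_\pi\Big[\sum_h\chi_hr_h\Big]\le\E_\pi[\chi_1Q^B(s_1,a_1)]\le\bar U_t+2\alpha .
\]
The omitted rewards sum to at most $1$, and to $0$ unless the trajectory visits $B$. This proves (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The sample sizes were established after Lemma~\ref{lem:halving}. Fix a complete run of the algorithm on which the event of Lemma~\ref{lem:conc} holds. The rest of the argument is deterministic. Since that event covers all candidates at once, we may choose a candidate that depends on the run.

\medskip
\noindent{\bf Choosing the set and the candidate.} Write $\theta_{e,t}$ for the thresholds in episode $t$ of trial $e$. For $g\in\F_h$, let
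\[
X_{e,t}(g)=\{z\in\Z_h:\ g(z)>\theta_{e,t}(z)+\alpha\},
\qquad
B_h(g)=\bigcup_{(e,t):\ \mu_h(X_{e,t}(g))\le\gamma}X_{e,t}(g).
\]
Within an epoch the thresholds are non-increasing, so the sets $X_{e,t}(g)$ are nested in $t$. The sets that one epoch contributes to $B_h(g)$ are therefore all contained in the largest of them, which has mass at most $\gamma$. It follows that
\[
\mu_h(B_h(g))\le R\gamma=\beta .
\]
Lemma~\ref{lem:fixed} now provides $f\in\F$ and $B=\bigcup_hB_h(f_h)$ with $\|f-Q^B\|_\infty\le\alpha$. This is the set $B$ of the theorem.

\medskip
\noindent{\bf The candidate survives its last trial.} We have $f\in G_1$, and the candidate set eventually becomes empty. So there is an epoch $e$ with $f\in G_e\setminus G_{e+1}$. In this epoch, Lemma~\ref{lem:conc}(a) gives $\mu_h(X_{e,t(f)}(f_h))\le\gamma$ for all $h$. By the definition of $B_h$ and by nesting, \eqref{eq:contain} holds for every $t\le t(f)$.

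Lemma~\ref{lem:honest}(i) then gives $m_t(f,z_t)\le5\alpha$ in every test that examines $f$. By Lemma~\ref{lem:conc}(b), the score of $f$ always satisfies
\[
\sum\big(D_t(f)-6\alpha\big)\le\sum\big(D_t(f)-m_t(f,z_t)-\alpha\big)\le\ell/\alpha .
\]
Thus $f$ is never removed, $t(f)=N$, and \eqref{eq:contain} holds in every episode of the trial.

\medskip
\noindent{\bf Conclusion.} Average Lemma~\ref{lem:honest}(ii) over these episodes and apply Lemma~\ref{lem:deliver}. For every policy $\pi$,
\[
J(\bar\pi_e)\ \ge\ J(\pi)-\PP_\pi\big((s_h,a_h)\in B\text{ for some }h\big)-2\alpha-8H\alpha .
\]
By Lemma~\ref{lem:conc}(d), $J(\hat\pi)\ge J(\bar\pi_e)-2\alpha$. The total error is $(8H+4)\alpha\le12H\alpha=\epsilon$. \qed

\end{document}
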